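# QUADRATIC RELAXATION OF MATRIX-VECTOR PRODUCTS IN THE THREE-TERM LANCZOS RECURRENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Krylov eigensolvers allow the error in a matrix-vector product to grow like the inverse of the residual norm, but their long recurrences lose the second-order accuracy of the Ritz values. We show that the plain three-term Lanczos recurrence, with no reorthogonalization, retains it. For the smallest eigenvalue of a real symmetric matrix, given bounds on the gap, the spectral width and the starting component, we derive a computable tolerance that is inversely proportional to the *square* of the residual norm. We prove that the prescribed accuracy is reached within the Chebyshev step count for half the gap. If this eigenvalue is simple, no estimate formed from the same products admits a higher power of the residual, and the long recurrence admits no power above the first. For non-Hermitian matrices, the two-sided three-term recurrence admits a tolerance inversely proportional to the product of the left and right residual norms. This last result assumes no breakdown, and errors and final residuals that are small relative to the conditioning of the bases and of the eigenproblems. Rounding errors are not considered.

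## 1. Introduction

We consider the approximation of an eigenvalue $\lambda$ of an $n\times n$ matrix $A$ when, at the $k$th step of a Krylov subspace method, the product $Av_k$ is available only as

$$Av_k+f_k,\qquad \|f_k\|\le\eta_k\|v_k\|. \tag{1.1}$$

The tolerance $\eta_k$ is chosen by the user, and nothing else is known about $f_k$.

Golub, Zhang and Zha [6] and Bouras and Frayssé [2] observed that $\eta_k$ may grow during the iteration. Simoncini [12] proved that, under separation conditions on the projected matrix, a tolerance proportional to $\varepsilon/r_{k-1}$ keeps the true and computed residuals within $\varepsilon$ of each other. Here $r_{k-1}$ is the latest computed residual norm. This rule was extended to restarted methods in [4] and to bidiagonalization in [5]. The corresponding rules for linear systems and quadratic minimization also involve the first power of a residual norm [15, 7].

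In the exact Lanczos method, however, the eigenvalue error is of *second* order in the residual. It is noted in [12, sec. 6] that the inexact method gives up both this property and the short recurrence: the bases are kept biorthogonal by long recurrences, and the Ritz values are accurate only to first order. We ask whether the second loss is really caused by the inexact products, or by the long recurrence used to deal with them.

We show that it is caused by the long recurrence. Suppose that one keeps the three-term recurrence and lets orthogonality be lost. Then the error of step $k$ moves a well separated Ritz value by a multiple of $\eta_kr_{k-1}^2$, whereas in the long recurrence it can move it by a multiple of $\eta_kr_{k-1}$. When only the eigenvalue is wanted, the rule of [12] may therefore be squared.

The idea is that, for symmetric $A$ and $j<k$, the number $v_j^TAv_k$ can be obtained from either the $j$th or the $k$th product. The long recurrence takes it from the later and less accurate one. The three-term recurrence in effect takes it from the earlier one. Two difficulties must be overcome to turn this into a theorem. The basis is not orthogonal, and the late errors are large enough that one must exclude a spurious copy of $\lambda$ among the Ritz values.

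In section 2 we represent the inexact recurrence in an orthonormal basis in which the effect of each error is orthogonal to all earlier basis vectors. Section 3 gives the resulting eigenvalue bound for symmetric matrices. Section 3.1 contains the main result, a relaxation criterion for the smallest eigenvalue that needs no hypothesis on the computed matrices. Section 4 shows that the power two is optimal and that the long recurrence does not attain it. Section 5 treats non-Hermitian matrices under conditioning hypotheses, and section 6 adds some comments.

Throughout, $\|\cdot\|$ is the Euclidean or the induced norm, $e_j$ is the $j$th coordinate vector, and $\Lambda(B)$ is the spectrum of $B$. For a vector $y$, $y_{k:m}$ consists of its components $k,\dots,m$. The Chebyshev polynomial of degree $j$ is $C_j$. All operations other than (1.1) are exact.

## 2. An orthonormal basis for the inexact recurrence

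### 2.1. Notation

In sections 2–4, $A$ is real symmetric and $n\ge2$. Given a unit vector $v_1$, with $v_0=0$ and $\beta_0=0$, the inexact three-term recurrence is

$$\alpha_k=v_k^T(Av_k+f_k-\beta_{k-1}v_{k-1}),\qquad
\beta_kv_{k+1}=Av_k+f_k-\alpha_kv_k-\beta_{k-1}v_{k-1}, \tag{2.1}$$

where $\beta_k\ge0$ and $\|v_{k+1}\|=1$. If $\beta_k=0$, the process ends and $v_{k+1}$ denotes any unit vector orthogonal to $v_k$. We always have $v_k^Tv_{k+1}=0$, and no other orthogonality is assumed. After $m$ steps,

$$AV_m+F_m=V_mT_m+\beta_mv_{m+1}e_m^T, \tag{2.2}$$

with $V_m=[v_1,\dots,v_m]$, $F_m=[f_1,\dots,f_m]$ and $T_m$ symmetric, tridiagonal and unreduced. A unit eigenpair $(\theta^{(k)},u^{(k)})$ of $T_k$ has computed residual norm $r_k=|\beta_k\,e_k^Tu^{(k)}|$.

Suppose that a matrix $B$ has a designated simple eigenvalue with spectral projector $\Pi$. Its reduced resolvent $Z_B(t)$ is the inverse of $B-tI$ on the range of $I-\Pi$, and is zero on the range of $\Pi$. We shall use the decay of eigenvector components found in [12, Prop. 2.2], in a form close to van den Eshof's variant [12, (2.13)]. Symmetry is not needed for it.

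**Lemma 2.1.** *Let $\theta$ be a simple eigenvalue of $T_m$ with unit eigenvector $u$. For $k<m$, let $(\theta^{(k)},u^{(k)})$ be a unit eigenpair of $T_k$ with $\theta^{(k)}\notin\Lambda(T_m)\setminus\{\theta\}$, and put $\delta_{m,k}=1/\|Z_{T_m}(\theta^{(k)})\|$. Then $\|u_{k+1:m}\|\le r_k/\delta_{m,k}$.*

*Proof.* Let $\tilde u=[u^{(k)};0]$. The vector $(T_m-\theta^{(k)}I)\tilde u$ has norm $r_k$. Applying the reduced resolvent to it gives $\sin\angle(\tilde u,u)\le r_k/\delta_{m,k}$, and this sine is at least $\|u_{k+1:m}\|$. ∎

For symmetric $T_m$, $\delta_{m,k}$ is the distance from $\theta^{(k)}$ to $\Lambda(T_m)\setminus\{\theta\}$.

### 2.2. Structure of the perturbation

Embedding a perturbed Lanczos process in a larger space, where its basis becomes orthonormal, goes back to Greenbaum [8] and Paige [10]; see [3, 13] for recent treatments. Those analyses are designed for rounding errors, which all have the same size. Here we need to know where each individual error lies.

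Let $\mathcal H$ be the space of square integrable functions from the circle $|z|=1$ to $\mathbb C^n$, with $\langle a,b\rangle$ the mean value of $a^*b$. We identify vectors with constant functions. The matrix $A$ acts pointwise on $\mathcal H$, as a self-adjoint operator with the same eigenvalues. For $y\in\mathbb R^m$ put

$$\sigma=3\sum_{k=1}^m\eta_k,\qquad \sigma_1(y)=3\sum_{k=1}^m\eta_k\|y_{k:m}\|,\qquad \sigma_2(y)=3\sum_{k=1}^m\eta_k\|y_{k:m}\|^2 .$$

**Proposition 2.2.** *There are orthonormal elements $\hat v_1=v_1,\hat v_2,\dots,\hat v_{m+1}$ of $\mathcal H$ and elements $\hat f_1,\dots,\hat f_m$, with $\hat v_{k+1}$ and $\hat f_k$ depending only on the first $k$ steps, such that*

$$A\hat V_m+\hat F_m=\hat V_mT_m+\beta_m\hat v_{m+1}e_m^T, \tag{2.3}$$

*and, for every $y\in\mathbb R^m$,*

$$\|\hat F_my\|\le\sigma_1(y),\qquad |\langle\hat V_my,\hat F_my\rangle|\le\sigma_2(y). \tag{2.4}$$

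*Proof.* We use the classical Blaschke–Potapov factors $\Theta_k=I+(z-1)v_kv_k^T$, which are unitary for $|z|=1$. Set

$$\Phi_0=I,\quad \Phi_k=\Theta_1\cdots\Theta_k,\quad \hat v_k=\Phi_{k-1}v_k,\quad \mathcal M_k=\{\Phi_{k-1}g:\ g\text{ a vector polynomial in }z\}.$$

Then $\hat v_k\in\mathcal M_k$ and $\mathcal M_{k+1}\subset\mathcal M_k$. For a polynomial $g$, $\langle\hat v_k,\Phi_kg\rangle$ is the mean of $v_k^T\Theta_kg=z\,v_k^Tg$, which is zero. Hence

$$\hat v_i\perp\mathcal M_k\qquad(i<k), \tag{2.5}$$

and in particular the $\hat v_k$ are orthonormal.

Let $f_k'=(I-v_kv_k^T)f_k$. Define the Hermitian matrices $D_0=0$ and

$$D_k=\beta_k\big[(z-1)v_{k+1}v_k^T+(\bar z-1)v_kv_{k+1}^T\big],\qquad N_k=(z-1)f_k'v_k^T+(\bar z-1)v_kf_k'^T .$$

Since $f_k'\perp v_k$, we have $\|N_k\|\le2\eta_k$. By (2.1) and $v_{k-1}\perp v_k$,

$$(A+D_{k-1})v_k=\alpha_kv_k+\beta_kv_{k+1}+\bar z\beta_{k-1}v_{k-1}-f_k. \tag{2.6}$$

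For any Hermitian $M$, with $b=(I-v_kv_k^T)Mv_k$, one has

$$\Theta_k^*M\Theta_k=M+(z-1)bv_k^T+(\bar z-1)v_kb^*.$$

For $M=A+D_{k-1}$, (2.6) gives $b=\beta_kv_{k+1}+\bar z\beta_{k-1}v_{k-1}-f_k'$. These three terms contribute $D_k$, $-D_{k-1}$ and $-N_k$, respectively, so that

$$\Theta_k^*(A+D_{k-1})\Theta_k=A+D_k-N_k .$$

Writing $E_j=\Phi_jN_j\Phi_j^*$, we obtain by induction

$$\Phi_{k-1}(A+D_{k-1})\Phi_{k-1}^*=A+\sum_{j<k}E_j.$$

Apply this to $\hat v_k$, and use (2.6) together with $\Phi_{k-1}v_{k+1}=\hat v_{k+1}$ and $\Phi_{k-1}v_{k-1}=z\hat v_{k-1}$. The result is the $k$th column of (2.3), with $\hat f_k=\Phi_{k-1}f_k+\sum_{j<k}E_j\hat v_k$. Consequently

$$\hat F_my=\sum_{j=1}^md_j,\qquad d_j=y_j\Phi_{j-1}f_j+E_j\sum_{k>j}y_k\hat v_k,\qquad \|d_j\|\le3\eta_j\|y_{j:m}\| .$$

This proves the first bound in (2.4).

The matrix $\Theta_jN_j=(z-1)(f_j'v_j^T-v_jf_j'^T)$ is a polynomial in $z$. Therefore $E_j$ maps $\mathcal M_{j+1}$ into $\mathcal M_j$, and $d_j\in\mathcal M_j$. By (2.5), $|\langle\hat V_my,d_j\rangle|\le\|y_{j:m}\|\,\|d_j\|$, which proves the second bound. ∎

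## 3. Inexact symmetric Lanczos method

The second bound in (2.4) is the source of the square. We combine it with the usual Kato–Temple argument.

**Theorem 3.1.** *Assume that $m$ steps of (2.1) have been taken, and let $(\theta,u)$ be any unit eigenpair of $T_m$, with computed residual norm $r_m$. Let $\lambda\in\Lambda(A)$ be such that every eigenvalue of $A$ different from $\lambda$ is at distance at least $\delta>0$ from $\theta$. If $r_m\le\delta/4$ and $\sum_k\eta_k\le\delta/12$, then*

$$|\theta-\lambda|\le\frac{3r_m^2}{\delta}+6\sum_{k=1}^m\eta_k\|u_{k:m}\|^2. \tag{3.1}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the eigenspace of $\lambda$, and let $\hat x=\hat V_mu$, a unit vector. By (2.3),

$$(A-\theta I)\hat x=\beta_mu_m\hat v_{m+1}-\hat F_mu .$$

The norm $R$ of this vector satisfies $R\le r_m+\sigma_1(u)\le\delta/2$. Hence $\|(I-\Pi)\hat x\|\le R/\delta$ and $\|\Pi\hat x\|^2\ge3/4$. Taking the inner product with $\hat x$ gives

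$$(\lambda-\theta)\|\Pi\hat x\|^2+\langle(I-\Pi)\hat x,(A-\theta I)\hat x\rangle=-\langle\hat x,\hat F_mu\rangle ,$$

and so $\tfrac34|\lambda-\theta|\le\sigma_2(u)+R^2/\delta$. By the Cauchy–Schwarz inequality, $\sigma_1(u)^2\le\sigma\,\sigma_2(u)\le\delta\sigma_2(u)/4$. Thus $R^2/\delta\le2r_m^2/\delta+\sigma_2(u)/2$, and (3.1) follows. ∎

The theorem covers interior eigenvalues, and the sum in (3.1) can be computed from $T_m$ and the tolerances. By Lemma 2.1, this sum is at most $\varepsilon$ if each tolerance satisfies

$$\eta_k\le\frac{\varepsilon}{m}\qquad\text{or}\qquad \eta_k\le\Big(\frac{\delta_{m,k-1}}{r_{k-1}}\Big)^2\frac{\varepsilon}{m} \tag{3.2}$$

for some eigenpair of $T_{k-1}$. This has the form of the criterion in [12, Thm. 3.1], with the relaxation factor squared.

### 3.1. A practical relaxation strategy

Criterion (3.2) refers to the final matrix $T_m$, and it does not ensure that the residual ever becomes small. We remove both limitations for the smallest eigenvalue $\lambda$, which may be multiple. With $\Pi$ its orthogonal projector, assume that $A$ has been scaled, and that $\delta,\omega\in(0,1]$ are known, so that

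$$\Lambda(A)\subset\{\lambda\}\cup[\lambda+\delta,\lambda+1],\qquad \|\Pi v_1\|\ge\omega. \tag{3.3}$$

From here to the end of section 4, $\theta^{(k)}$ is the smallest eigenvalue of $T_k$.

**Theorem 3.2.** *Assume (3.3). Let $0<\varepsilon\le\omega^2\delta/256$ and $\tau=\sqrt{\varepsilon\delta}$, and let $m\ge2$ be the least integer with $C_{m-2}(1+\delta)\ge3/(\omega\tau)$. Define $\rho_0=\delta/2$ and*

$$\rho_k=\begin{cases}r_k&\text{if }r_k\le\omega\delta/16,\\ \delta/2&\text{otherwise.}\end{cases}$$

*Run (2.1) with arbitrary errors subject to*

$$\|f_k\|\le\eta_k=\frac{\omega}{60m^2}\Big(\frac{\delta}{\rho_{k-1}}\Big)^2\varepsilon, \tag{3.4}$$

*and stop as soon as $r_k\le\tau$. Then the process stops at some $k<m$, the vector $\tilde x=V_ku^{(k)}$ is nonzero, and*

$$|\theta^{(k)}-\lambda|\le5\varepsilon,\qquad \|A\tilde x-\theta^{(k)}\tilde x\|\le2\tau\|\tilde x\| .$$

Here $m=O(\delta^{-1/2}\log(1/\varepsilon))$ is the Chebyshev count for a gap $\delta/2$. The tolerance starts at $\omega\varepsilon/(15m^2)$. As the residual nears $\tau$, it approaches $\omega\delta/(60m^2)$, which depends on $\varepsilon$ only through $m$.

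*Proof.* Shifting $A$ shifts $T_k$ by the same amount, so we take $\lambda=0$. We have $\tau\le\omega\delta/16$, and therefore $C_{m-2}(1+\delta)\ge48/\omega^2$. Since $\operatorname{arccosh}(1+\delta)\le\sqrt{2\delta}$, it follows that $m\ge3/\sqrt\delta$ and $m\ge6$.

We consider only steps $k\le m$ that are actually taken. For these, $\rho_{k-1}>\tau$. With $\sigma$ summed over these steps,

$$\eta_k=\frac{\omega\delta}{60m^2}\Big(\frac{\tau}{\rho_{k-1}}\Big)^2,\qquad \|F_k\|,\ \|\hat F_k\|\le\sigma\le\frac{\omega\delta}{20m}\le\frac{\delta}{120}.$$

Relation (2.3) gives

$$y^TT_ky=\langle\hat V_ky,A\hat V_ky\rangle+\langle\hat V_ky,\hat F_ky\rangle, \tag{3.5}$$

so that $\Lambda(T_k)\subset[-\sigma,1+\sigma]$. Since $\Pi A=0$, (2.2) and (2.3) also give

$$\Pi\hat V_kT_kh=\Pi\hat F_kh,\qquad \Pi V_kT_kh=\Pi F_kh\qquad\text{whenever }e_k^Th=0. \tag{3.6}$$

Call $T_k$ *separated* if all its eigenvalues other than the smallest are at least $3\delta/4$. The matrix $T_1$ is separated. By interlacing, if $T_k$ is separated then so are $T_1,\dots,T_{k-1}$.

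*Step 1: consequences of separation.* Let $T_k$ be separated, with smallest eigenpair $(\theta,u)$ and other eigenvalues $\mu_2,\dots,\mu_k$. Write

$$\varphi(t)=\prod_{i=2}^k(1-t/\mu_i)=1-t\psi(t),\qquad h=\psi(T_k)e_1 .$$

Then $e_k^Th=0$ because $\deg\psi\le k-2$, and $\varphi(\theta)u_1u=e_1-T_kh$.

For $t$ between $0$ and $\theta$, each factor of $\varphi$ lies in $(0,1+1/(15m)]$. Thus $0<\varphi(\theta)\le1.07$, and the mean value theorem gives $|\psi(\theta)|\le1.5\,m/\delta$. Also $\psi(\mu_i)=1/\mu_i$. Hence $\|h\|\le1.5\,m/\delta$ and $\sigma\|h\|\le\omega/10$.

By (3.6), both $\varphi(\theta)u_1\Pi\hat V_ku$ and $\varphi(\theta)u_1\Pi V_ku$ are within $\omega/10$ of $\Pi v_1$. It follows that

$$|u_1|\ge0.8\,\omega,\qquad \|\Pi\hat V_ku\|\ge0.8\,\omega,\qquad \|V_ku\|\ge\tfrac9{11}\|\Pi\hat V_ku\|. \tag{3.7}$$

Applying $\Pi$ to (2.3) gives $|\theta|\,\|\Pi\hat V_ku\|\le r_k+\sigma$. Therefore

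$$r_k\le\omega\delta/16\quad\Longrightarrow\quad|\theta^{(k)}|\le\delta/4. \tag{3.8}$$

The same implication holds for every $j<k$, and when its premise holds we have $\delta_{k,j}\ge\delta/2$. Lemma 2.1 then yields $\|u_{j:k}\|\le2\rho_{j-1}/\delta$ for $1\le j\le k$, the bound being trivial if $\rho_{j-1}=\delta/2$. Substituting the tolerances,

$$\sigma_1(u)\le\frac{\omega\tau}{10m},\qquad \sum_{j=1}^k\eta_j\|u_{j:k}\|^2\le\frac{\omega\varepsilon}{15m}. \tag{3.9}$$

*Step 2: no second copy of $\lambda$ appears.* Suppose that $T_k$ is separated, that $k<m$, and that the process has not stopped. We show that $T_{k+1}$ is separated.

Since $\beta_1,\dots,\beta_k>0$, the vectors $y=T_{k+1}[h;0]$ with $h\in\mathbb R^k$ form a subspace of dimension $k$. Take a unit vector $y$ in it, and write $h=au+h'$ with $h'\perp u$, where $u=u^{(k)}$. The first $k$ components of $y$ show that $\|T_kh'\|\le1$. Thus $\|h'\|$ and $h'^TT_kh'$ are both at most $4/(3\delta)$.

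The matrix $T_{k+1}+\sigma I$ is positive semidefinite with norm at most $1+2\sigma$. Hence

$$|\beta_kh_k'|^2\le\|(T_{k+1}+\sigma I)[h';0]\|^2\le(1+2\sigma)\big(h'^TT_kh'+\sigma\|h'\|^2\big)\le2/\delta .$$

The last component of $y$ is $\beta_k(au_k+h_k')$. Therefore $|a|r_k\le1+\sqrt{2/\delta}\le m$, and $r_k>\tau$ gives $|a|\le m/\tau$. By (3.6) and (3.9),

$$\|\Pi\hat V_{k+1}y\|\le\|\hat F_kh\|\le|a|\sigma_1(u)+\sigma\|h'\|\le\tfrac1{10}+\tfrac1{90}<\tfrac18 .$$

Now (3.5) gives $y^TT_{k+1}y\ge\frac{63}{64}\delta-\sigma\ge\frac34\delta$. By the Courant–Fischer theorem, $T_{k+1}$ is separated. Hence every $T_k$ under consideration is separated.

*Step 3: termination.* Suppose that $r_k>\tau$ for all $k<m$, so that $T_m$ is formed. We first show that $\theta^{(m)}<\delta/4$.

Otherwise $\Lambda(T_m)\subset[\delta/4,1+\sigma]$. Let $\varphi(t)=1-t\psi(t)$ now be the Chebyshev polynomial of degree $m-1$ for this interval, normalized at $0$. On the interval, $|\varphi|\le1/C_{m-1}(1+\delta/2)$ and $|\psi|\le8/\delta$. Moreover,

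$$2C_{m-1}(1+\delta/2)^2-1=C_{m-1}\big(C_2(1+\delta/2)\big)\ge C_{m-2}(1+\delta)\ge48/\omega^2,$$

so $|\varphi|\le\omega/4$ there. By (3.6), $\Pi v_1=\Pi\hat V_m\varphi(T_m)e_1+\Pi\hat F_m\psi(T_m)e_1$. This gives $\omega\le\omega/4+8\sigma/\delta<\omega$, which is impossible.

Let $\mu_1<\dots<\mu_m$ be the eigenvalues of $T_m$, and put $S=\mu_m-\mu_1\le1+2\sigma$. We now know that $\gamma=(\mu_2-\mu_1)/(\mu_m-\mu_2)\ge\delta/2$. The exact Lanczos process for $T_m$, started at $e_1$, produces $T_{m-1}$ after $m-1$ steps. The Kaniel–Paige bound [11, ch. 6] therefore reads

$$\theta^{(m-1)}-\mu_1\le S\,\frac{\tan^2\angle(e_1,u^{(m)})}{C_{m-2}(1+2\gamma)^2}.$$

With $\tilde u=[u^{(m-1)};0]$ we also have $r_{m-1}^2\le\|(T_m-\mu_1I)\tilde u\|^2\le S(\theta^{(m-1)}-\mu_1)$. Using (3.7),

$$r_{m-1}\le\frac{1+2\sigma}{0.8\,\omega\,C_{m-2}(1+\delta)}<\tau,$$

a contradiction.

*Step 4: accuracy.* At the final step $r_k\le\tau$, and (3.8) gives $|\theta^{(k)}|\le\delta/4$. Theorem 3.1 applies with $3\delta/4$ in place of $\delta$. Together with (3.9) it yields $|\theta^{(k)}|\le4\tau^2/\delta+\varepsilon=5\varepsilon$.

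The proof of that theorem shows that $\|\Pi\hat V_ku^{(k)}\|^2\ge3/4$, so $\|\tilde x\|\ge0.7$ by (3.7). Finally, (2.2) and (3.9) give $\|A\tilde x-\theta^{(k)}\tilde x\|\le r_k+\sigma_1(u^{(k)})\le1.1\,\tau$. ∎

## 4. Limits of relaxation

We next show that the square cannot be improved, and that it is not available to the long recurrence. For symmetric $A$, with equal starting vectors and equal errors on the two sides, the long recurrences of [12, sec. 6] reduce to the inexact Arnoldi method. This method orthogonalizes $Av_k+f_k$ against all of $v_1,\dots,v_k$ and stores the coefficients in a Hessenberg matrix $H_m$.

**Lemma 4.1.** *Let a symmetric matrix $B$ have its spectrum in an interval of length one, and let $x$ be a unit eigenvector for its smallest eigenvalue. The exact Lanczos process for $B$ satisfies*

$$|e_1^Tu^{(k)}|\ge|x^Tv_1|,\qquad |x^Tv_{k+1}|\ge|x^Tv_1|\,r_k .$$

*Proof.* Shift $B$ so that $Bx=0$, and write $(\theta,u)$ for $(\theta^{(k)},u^{(k)})$. The polynomial $\varphi$ of Step 1 now satisfies $0<\varphi(\theta)\le1$ and $\varphi(B)v_1=\varphi(\theta)u_1V_ku$. Thus $x^Tv_1=\varphi(\theta)u_1\,x^TV_ku$, and both $|u_1|$ and $|x^TV_ku|$ are at least $|x^Tv_1|$. The second claim follows from $r_k|x^Tv_{k+1}|=\theta|x^TV_ku|$ and $r_k^2\le\|BV_ku\|^2\le\theta$. ∎

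**Theorem 4.2.** *Let $A$ and $v_1$ satisfy (3.3), with $\lambda$ simple. Suppose that the exact Lanczos process runs for $m$ steps, with vectors $v_k$ and residual norms $r_k$. Let $2\le j\le m$ and $0<\eta\le\delta/4$, and allow an error of norm $\eta$ at step $j$ only.*

*(i) There is a symmetric matrix $A'$ with $\|A'-A\|=\eta$ for which the vectors $Av_1,\dots,Av_m$ are admissible inexact products. Any estimate of the smallest eigenvalue computed from these data is in error by at least $\frac12\omega^2\eta\,r_{j-1}^2$ for one of $A$ and $A'$.*

*(ii) There is an admissible error for which every eigenvalue of the inexact Arnoldi matrix $H_m$ is at distance at least $\frac12\omega^2\eta\,r_{j-1}$ from $\lambda$.*

*Proof.* (i) Take $A'=A-\eta v_jv_j^T$. Then $Av_k=A'v_k$ for $k\ne j$, and $Av_j=A'v_j+\eta v_j$. Let $x$ be a unit eigenvector for $\lambda$. By Lemma 4.1, the smallest eigenvalue of $A'$ is at most $x^TA'x\le\lambda-\eta\omega^2r_{j-1}^2$. No estimate is within less than half this difference of both eigenvalues.

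(ii) Let $(\theta,u)$ be the smallest eigenpair of the exact $T_m$. Lemma 4.1, applied first to $A$ and then to $T_m$ with starting vector $e_1$, gives $|u_1|\ge\omega$ and $|u_j|\ge\omega r_{j-1}$. Take $f_j=\pm\eta v_1$, with the sign of $u_1u_j$. The Arnoldi basis is unchanged, and $H_m=T_m\pm\eta e_1e_j^T$.

Put $d=\frac12\omega^2\eta r_{j-1}\le\delta/8$, and suppose that $H_m$ has an eigenvalue $\zeta$ with $|\zeta-\lambda|<d$. Since $u_1u_j\ne0$, we have $\zeta\ne\theta$. The other eigenvalues of $T_m$ are at least $\lambda+\delta$. Therefore

$$1=\pm\eta\,e_j^T(\zeta I-T_m)^{-1}e_1=\frac{\eta|u_1u_j|}{\zeta-\theta}+\xi,\qquad|\xi|\le\frac{\eta}{\delta-d}\le\frac27 .$$

It follows that $\operatorname{Re}(\zeta-\theta)\ge\frac79\eta|u_1u_j|>d$. As $\theta\ge\lambda$, this contradicts the choice of $\zeta$. ∎

For example, suppose that $\tau<r_{j-1}\le2\tau\le\omega\delta/16$ at some step. A single error permitted by (3.4) can then keep all subsequent Arnoldi Ritz values at distance at least $\omega^3\delta\tau/(240m^2)$ from $\lambda$, with $m$ as in Theorem 3.2. For fixed $\delta$ and $\omega$, this is of order $\sqrt\varepsilon$ up to logarithms. Under the same criterion, the three-term recurrence delivers $5\varepsilon$.

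## 5. Inexact two-sided Lanczos method

Let $A$ now be any complex matrix, and let $p_1^*q_1=1$. With the terms of index zero omitted, consider

$$\begin{aligned}
\beta_kq_{k+1}&=Aq_k+f_k-\alpha_kq_k-\gamma_{k-1}q_{k-1}, &\|f_k\|&\le\eta_k\|q_k\|,\\
\gamma_kp_{k+1}^*&=p_k^*A+g_k^*-\alpha_kp_k^*-\beta_{k-1}p_{k-1}^*, &\|g_k\|&\le\eta_k\|p_k\|.
\end{aligned}$$

We take $\alpha_k=p_k^*(Aq_k+f_k-\gamma_{k-1}q_{k-1})$, so that $p_k^*q_{k+1}=0$. We assume that there is no breakdown, so that nonzero $\beta_k,\gamma_k$ can be chosen with $p_{k+1}^*q_{k+1}=1$. No other biorthogonality is imposed. Dropping the index $m$ from the matrices,

$$AQ+F=QT+\beta_mq_{m+1}e_m^T,\qquad P^*A+G^*=TP^*+\gamma_me_mp_{m+1}^*. \tag{5.1}$$

A single tridiagonal matrix $T$ appears in both relations. Let $\theta$ be a simple eigenvalue of $T$, with unit right and left eigenvectors $u$ and $w$. Put $r_m=|\beta_mu_m|$, $s_m=|\gamma_mw_m|$, and

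$$\eta=\sum_{k=1}^m\eta_k,\qquad \Delta=\sum_{k=1}^m\eta_k\|u_{k:m}\|\,\|w_{k:m}\| .$$

**Theorem 5.1.** *In this setting, let $\lambda$ be a simple eigenvalue of $A$, with $\theta\notin\Lambda(A)\setminus\{\lambda\}$. Let $K$ be an upper bound for*

$$\|P_{m+1}\|\|Q_{m+1}\|,\quad|\beta_m|,\quad|\gamma_m|,\quad\frac1{|w^*u|},\quad\frac1{|u_1|},\quad\frac1{|w_1|},\quad\|Z_T(\theta)\|,\quad\|Z_A(\theta)\| .$$

*If $\eta\le1/(16mK^5)$ and $r_ms_m\le1/(16K^4)$, then*

$$|\theta-\lambda|\le2K^3r_ms_m+10K^4\Delta. \tag{5.2}$$

The proof starts from Paige's relation for the loss of orthogonality [9], extended to the two-sided process by Bai [1]. We observe that this loss cancels the first-order effect of the errors.

*Proof.* For a matrix $X$, let $X_+$ be its strictly upper triangular part and let $X_-=X-X_+$. Write $P^*Q=I+U+L$, with $U$ strictly upper and $L$ strictly lower triangular. The first superdiagonal of $U$ vanishes. Hence $TU-UT$ is strictly upper triangular, while $TL-LT$ is lower triangular.

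Equate the two expressions for $P^*AQ$ given by (5.1), and put $X=G^*Q-P^*F$. Separating the triangular parts gives

$$TU-UT=\beta_mP^*q_{m+1}e_m^T+X_+,\qquad TL-LT=-\gamma_me_mp_{m+1}^*Q+X_- . \tag{5.3}$$

Let $\tilde x=Qu$ and $\tilde y=Pw$. Multiplying the first relation by $w^*$ and $u$ yields $\beta_mu_m\tilde y^*q_{m+1}=-w^*X_+u$. By (5.1),

$$\tilde y^*(A-\theta I)\tilde x=-w^*(X_++P^*F)u=-w^*\big[(G^*Q)_++(P^*F)_-\big]u. \tag{5.4}$$

On the right, $f_k$ and $g_k$ meet only components of $u$ and $w$ of index at least $k$. The modulus of (5.4) is therefore at most $2K\Delta$.

We next bound $|\tilde y^*\tilde x|$ from below. Summing over the rows of $G^*Q$ and the columns of $P^*F$ shows that $\|X_\pm\|\le2K\eta$. Let $\mu_2,\dots,\mu_m$ be the other eigenvalues of $T$, counted with multiplicity, and write

$$\varphi(t)=\prod_{i=2}^m\frac{t-\mu_i}{\theta-\mu_i}=1+(t-\theta)\psi(t).$$

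Then $\varphi(T)=uw^*/(w^*u)$, $\psi(T)=\varphi'(\theta)\varphi(T)-Z_T(\theta)$, and $|\varphi'(\theta)|\le(m-1)K$. With $c=w^*u/\bar w_1$ and $h=c\,\psi(T)e_1$, it follows that

$$u=ce_1+(T-\theta I)h,\qquad e_m^Th=0,\qquad\|h\|\le mK^2 .$$

Since $Ue_1=0$, (5.3) gives $w^*Uu=-w^*X_+h$, so $|w^*Uu|\le2mK^3\eta$. The same argument applied to $T^*$, $L^*$ and $w$, with the second relation in (5.3), gives $|w^*Lu|\le2mK^3\eta$. As $K\ge1$, we obtain $|\tilde y^*\tilde x|\ge3/(4K)$.

Finally, let $a=(A-\theta I)\tilde x$ and $b^*=\tilde y^*(A-\theta I)$. We have $|u_k||w_l|\le\|u_{j:m}\|\|w_{j:m}\|$ for $j=\min\{k,l\}$. Thus (5.1) yields

$$\|a\|\|b\|\le K\Big(r_m+\sum_k\eta_k|u_k|\Big)\Big(s_m+\sum_l\eta_l|w_l|\Big)\le K\big(r_ms_m+(2K+2\eta)\Delta\big)\le Kr_ms_m+3K^2\Delta .$$

With $\Pi$ the spectral projector of $\lambda$ and $Z=Z_A(\theta)$,

$$\tilde y^*\Pi\tilde x=\tilde y^*\tilde x-b^*Z^2a,\qquad(\lambda-\theta)\,\tilde y^*\Pi\tilde x=\tilde y^*(A-\theta I)\tilde x-b^*Za .$$

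The hypotheses and $\Delta\le\eta$ give $|b^*Z^2a|\le1/(4K)$, so $|\tilde y^*\Pi\tilde x|\ge1/(2K)$. Hence $|\lambda-\theta|\le2K\,(2K\Delta+K^2r_ms_m+3K^3\Delta)$, which implies (5.2). ∎

Lemma 2.1 applies to both $T$ and $T^*$. Consequently $\Delta\le\varepsilon$ if each tolerance satisfies

$$\eta_k\le\frac\varepsilon m\qquad\text{or}\qquad\eta_k\le\frac{\delta_{m,k-1}^2}{r_{k-1}\,s_{k-1}}\,\frac\varepsilon m ,$$

where $r_{k-1}$ and $s_{k-1}$ belong to some eigentriple of $T_{k-1}$. Under the hypotheses of Theorem 5.1, both the short recurrence and the second-order accuracy therefore survive inexact products.

## 6. Further comments

With inexact products, full orthogonalization and second-order accuracy of the eigenvalues of the Hessenberg matrix are in conflict. In the proof of Theorem 4.2(ii), the Arnoldi method removes the error $\pm\eta v_1$ from the basis and records it in the first row of $H_m$, where it meets the large component $u_1$. The three-term recurrence lets such an error enter the basis, and (5.4) shows that its first-order effect on the Ritz value then cancels.

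The optimality in Theorem 4.2(i) concerns the products made during the run. Second-order accuracy can also be recovered afterwards, by forming the Ritz vector and computing its Rayleigh quotient with one more accurate product. That requires storing or regenerating the basis, whereas the eigenvalue in Theorem 3.2 needs only three vectors of length $n$.

We have not optimized the factor $\omega\delta^2/(60m^2)$ in (3.4). Only the power of the residual is shown to be sharp, and we report no numerical experiments. For interior eigenvalues and non-Hermitian matrices, our bounds depend on properties of the computed process, as those of [12] do. A convergence theorem like Theorem 3.2 for these cases, and the treatment of restarting, remain open.
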